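# Echo Chambers in Rational Social Learning: Connected Networks That Learn No Faster Than One Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated social learning, Bayesian agents on a network receive private signals about a hidden state and observe their neighbors' actions. The speed of learning is the exponential rate at which the probability of a mistake vanishes. Huang, Strack and Tamuz asked how this speed depends on the network, and whether a connected group always learns faster than an isolated agent. Recent work answers the second question positively when all agents have the same signal distribution.

This paper shows that the answer is negative in the general model, even with arbitrarily many equally informed agents. If these agents are joined pairwise by long chains of poorly informed ones, then in every equilibrium every agent learns at exactly the speed of one isolated informed agent. This holds for every two-state signal distribution, prior, loss and discount factor, although a simple protocol learns strictly faster on the same network. We also give a population of $n$ agents, all with stationary informative signals, whose equilibrium speed drops by a factor of almost $n/3$ when the complete network is replaced by a ring. No factor above $n$ is possible.

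## 1 Introduction

Many multi-agent learning systems expose decisions but not data. Firms see which technology their peers adopt, forecasters see each other's calls, and sensors announce which hypothesis they favor. Each decision is then both a prediction and the only available message, so a group may learn much more slowly than its pooled data would allow.

This paper studies the standard model of this problem [8, 9]. In every period, each of $n$ Bayesian agents receives a private signal about a fixed state and takes an action, having seen her neighbors' earlier actions. An agent has *speed* $r$ if her probability of a mistake in period $t$ decays like $e^{-rt}$. The baseline is the speed $r_1$ of an isolated agent, called the autarky speed.

| Work | Signals | Network | Equilibrium speed |
|---|---|---|---|
| Harel et al. [8] | identical | complete | bounded independently of $n$ |
| Huang et al. [9], Brandl [2] | may differ across agents | connected | bounded independently of $n$ |
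| Liu [11], Rospuskova [13] | identical | connected | $>r_1$ |
| **Theorem 1** | $m$ identical experts; others have bounded total information | separated (Section 3.1) | $=r_1$ for every $m$ |
| **Theorem 2** | two stationary informative types | ring | $\le(1+\eta)r_1$, against $\ge(1-\eta)\frac n3r_1$ on the complete network |

*Table 1: Earlier results and this work. With two types of agents, $r_1$ refers to the better informed type.*

One line of work proves upper bounds. Harel, Mossel, Strack and Tamuz [8] showed that myopic agents on the complete network have bounded speed. The cause is *rational groupthink*, a long period in which everyone takes the wrong action. Huang, Strack and Tamuz [9] extended boundedness to strongly connected networks, forward-looking agents, and signals that depend on the agent and the period. They asked how the speed depends on the network, and left open whether it exceeds that of a single agent. Brandl [2] showed that the slowest agent's speed is bounded under arbitrary strategies.

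A more recent line proves lower bounds when all agents share one signal distribution. Liu [11] showed that every sequential equilibrium beats autarky, and found the exact speed for symmetric binary signals under complete observation. Rospuskova [13] proved a strict improvement whenever each agent observes at least one other.

These results suggest that connecting two equally informed agents must help. A group with only one informed agent obviously gains nothing. But if there are many, each path between them consists of rational agents who want to be right and who eventually learn the state. None of the works above decides whether such paths preserve any gain in speed.

Network effects are known in other models. With a single initial signal, connected agents reach agreement [5], and the network determines whether the consensus of a large group is correct [12]. Network structure can also slow down agents who act only once [3] and agents who average beliefs [7]. Here the network is fixed and finite, the agents are long-lived and fully Bayesian, and signals keep arriving.

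### 1.1 Contributions

We show that the entire gain can be lost. Take $m$ *experts* with the same signal distribution and join pairs of them by long chains of *relays* with bounded total information. Theorem 1 states that in every equilibrium, every agent's mistake probability lies between $c\,t^{-3/2}e^{-r_1t}$ and $Ce^{-r_1t}$. The theorem covers instances that satisfy all the assumptions of [9].

We then measure how much the network can matter. In Theorem 2, every agent receives informative i.i.d. signals and the network is a ring. The same agents learn almost $n/3$ times faster on the complete network, or on the ring itself if they follow a prescribed protocol. This factor is optimal up to the constant 3.

The mechanism differs from groupthink. One expert is wrong while all the others are right, and her neighbors keep agreeing with her. They do so because a nearby expert's persistence is fresher evidence than a distant expert's. She therefore never sees dissent. Bayesian agents can disagree for a long time on suitably chosen information partitions [6]. Here such disagreement arises from i.i.d. signals and determines the error exponent.

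## 2 Problem Description

The state is $\theta\in\{+,-\}$, with a prior $\pi$ of full support. We write $\bar x$ for the state opposite to $x$, and $P_x$ for probability given $\theta=x$. The finite action set $\mathcal A$ contains both states. The loss satisfies $\ell(x,x)=0$ and $\ell_{\min}\le\ell(a,x)\le\ell_{\max}$ for $a\ne x$, where $\ell_{\min}>0$. Losses are not observed.

The agents are the vertices of a finite connected undirected graph. The private information $\omega_k$ of agent $k$ consists of one signal per period and an independent random seed. Given $\theta$, signals are independent across agents and periods. The two conditional laws of each signal are mutually absolutely continuous. Let $W^{k,x}_t$ be the log-likelihood ratio of her first $t$ signals in favor of $x$.

The *view* of an agent through period $t$ is the list of her own and her neighbors' actions in periods $1,\dots,t$. She chooses $a^k_t$ as a function of her seed, her first $t$ signals and her view through $t-1$. These generate the $\sigma$-field $\mathcal F^k_t$.

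For a discount factor $\delta\in(0,1)$, an *equilibrium* is a Nash equilibrium, possibly mixed, of the game in which agent $k$ minimizes $\sum_t\delta^{t-1}\mathbb E\,\ell(a^k_t,\theta)$. For $\delta=0$ the agents are *myopic*: each action minimizes the current conditional expected loss. The mistake probability and the speed of agent $k$ are
$$e^k_t=P(a^k_t\ne\theta)\qquad\text{and}\qquad\liminf_{t\to\infty}-\tfrac1t\log e^k_t .$$

There are $m\ge2$ *experts*, whose signals are i.i.d. with law $\mu_\theta$, where $\mu_+\ne\mu_-$. All other agents are *relays*. Define
$$\psi_x(\lambda)=\log\int\Big(\frac{d\mu_x}{d\mu_{\bar x}}\Big)^{\lambda}d\mu_{\bar x},\qquad 0\le\lambda\le1 .$$
This function is strictly convex and vanishes at both endpoints. An isolated expert has speed $r_1=-\min_\lambda\psi_x(\lambda)$, the Chernoff information [4], which does not depend on $x$.

## 3 Networks and Algorithm

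We first describe the networks on which learning collapses. We then give a protocol which shows that these networks can carry the missing information.

### 3.1 Separated Networks

A *channel* is a connected component of the graph that remains when the experts are deleted. A relay adjacent to expert $i$ is a *gate* of $i$. The network is *$(L,d,b)$-separated* if the following hold.

1. Any two experts are at distance greater than $L$, and each has at most $d$ neighbors.
2. Every channel is adjacent to exactly two experts.
3. For every channel and every event $B$ determined by its relays' private information, $e^{-b}P_-(B)\le P_+(B)\le e^bP_-(B)$.

For example, take any connected graph on the experts and replace each edge by a path of $L$ relays. Condition 3 holds with $b=0$ if the relays have no signals. It holds with $b=1$ if each relay's period-$t$ signal is binary with log-likelihood ratio $\pm2^{-t}/L$. If the experts' signals are finite, this last example satisfies the assumptions of [9]. In general, a channel may have any size and any internal structure.

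### 3.2 A Benchmark Protocol

Define
$$r_{m,x}=\max_{0\le\lambda\le1}\frac{-\psi_x(\lambda)}{1-\lambda+\lambda/m},\qquad r_m=\min_x r_{m,x}.$$
For $m=1$ this is the autarky speed. Since the maximizer is interior, $r_m$ increases strictly with $m$.

The *verdict* $\phi^i_t$ of expert $i$ is the state $x$ if $W^{i,x}_t\ge(1-1/m)\,r_{m,x}\,t$. At most one state qualifies, and the verdict is $\bot$ if none does. Chernoff's bound, with parameters $\lambda$ and $1-\lambda$ for the maximizing $\lambda$, gives
$$P_{\bar x}(\phi^i_t=x)\le e^{-r_mt},\qquad P_x(\phi^i_t\ne x)\le e^{-r_mt/m}.\tag{1}$$

> **Algorithm 1.** Fix a closed walk of length $p$ that visits every agent, and repeat it to obtain a sequence $v_1,v_2,\dots$. In period 1 everyone plays $+$. In period $t\ge2$:
> 1. If $v_t$ is an expert whose verdict is a state, she plays it.
> 2. Otherwise $v_t$ copies the last action of $v_{t-1}$.
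> 3. Every other agent repeats her own last action.

Acting on private signals only when they are decisive is the idea behind Brandl's coordinated strategies [2, Theorem 2]. Algorithm 1 adapts it to a fixed number of experts.

## 4 Theoretical Results for the Speed of Learning

### 4.1 Main Results

The following lemma is the only property of equilibrium used in Theorem 1. It is a form of the near-myopia and imitation arguments of [9].

**Lemma 1.** Let $\kappa=\log\frac{\ell_{\max}}{(1-\delta)\ell_{\min}}$ and $K=1+e^\kappa$. In every equilibrium:

(a) Almost surely, an agent plays $x$ whenever her posterior log-odds for $x$ exceed $\kappa$.

(b) For every $B\in\mathcal F^k_t$ and every $\mathcal F^k_t$-measurable guess $\hat\theta$, we have $P(a^k_t\ne\theta,\,B)\le K\,P(\hat\theta\ne\theta,\,B)$.

**Theorem 1 (Collapse to autarky).** Fix $m,d,b$, the experts' signal laws, the prior, the loss and the discount factor. There is an $L$ such that, on every $(L,d,b)$-separated network and in every equilibrium, there are constants $c,C>0$ with
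$$c\,t^{-3/2}e^{-r_1t}\le e^k_t\le C\,e^{-r_1t}$$
for every agent $k$ and all large $t$. In particular, every agent has speed exactly $r_1$.

**Theorem 2 (Stationary informative signals).** Let $m\ge3$ and $\eta>0$. Consider a ring of $n=3m$ agents in which every third agent is an expert. In every period, each relay receives a binary signal that equals $\theta$ with probability $0.9$. The prior is uniform, $\mathcal A=\{+,-\}$, the loss is 0–1, and the agents are myopic and break ties by fair coins. There are expert signal laws for which every agent has speed at most $(1+\eta)r_1$, while $r_m\ge(1-\eta)\,m\,r_1$.

We compare these speeds with two benchmarks. They are analogues of results in [2] and [11], and we include proofs because our setting has relays and general signals.

**Proposition 1 (Benchmarks).** Whatever the relays' signals, every agent has speed at least $r_m$:

(i) under Algorithm 1, on every connected network;

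(ii) in every equilibrium, on the complete network.

We outline the proof of Theorem 1 here, and Appendix A contains all proofs. An isolated expert stays wrong for $t$ periods with probability of order $f_t=(1+t)^{-3/2}e^{-r_1t}$. We show that, with probability bounded away from zero, her gates echo her for as long as she persists.

Suppose that expert $i$ keeps playing $x$, the expert $j$ across a channel keeps playing $\bar x$, and a gate of $i$ abandons $x$ in period $t$. If the gate is right to do so, then $i$ has been wrong for $t-1$ periods, which has probability $O(f_t)$. But the gate would see exactly the same actions if $j$ were wrong instead. News from $j$ takes $L$ periods to arrive, so this second explanation has probability of order $f_{t-L}$, which is about $e^{r_1L}$ times larger. A rational gate can therefore defect only rarely.

Two points need care. The second explanation is this likely only if the gates of $j$ are loyal too, so we use a simultaneous induction over all channels. Also, defections must be rare in total over an infinite horizon, and a martingale bound gives this.

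### 4.2 Discussion

**Optimality.** Suppose that all signals are stationary. By imitation, every equilibrium speed on a connected network is at least the largest autarky speed. No strategy beats the Chernoff information of the pooled signals, which is at most the sum of the $n$ autarky speeds. Changing the network or prescribing the strategies can thus gain a factor of at most $n$. Theorem 2 and Proposition 1 show that each can gain almost $n/3$. The signal laws there depend on $n$, as the upper bounds of [2, 8, 9] lead one to expect.

**Mistakes are local.** Apply Lemma 1(b) on the event that an expert's verdict is a state, using the verdicts for $m=2$. By (1), two given experts both err in period $t$ with probability at most $(2K+1)e^{-r_2t}$. Since $r_2>r_1$, Theorem 1 implies that when one expert errs, all the others are right with probability tending to one.

**Scope.** Theorem 1 allows arbitrary expert signals and all equilibria, but bounds the relays' total information. Theorem 2 removes that bound, but concerns myopic agents and uses expert signals with unbounded log-likelihood ratios. Both proofs use the fact that the experts are equally informed. We do not claim that the collapse survives when their Chernoff informations differ.

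## 5 Numerical Results

Table 2 evaluates the ratio $r_m/r_1$ between the benchmark speed and the equilibrium speed of Theorem 1. The entries come from closed forms and involve no simulation.

For Gaussian signals with a common variance, $-\psi_x(\lambda)=4r_1\lambda(1-\lambda)$, so $r_m/r_1=4m/(1+\sqrt m)^2$. An erasure signal is blank with probability $\varepsilon$ and otherwise has log-likelihood ratio $\pm M$. Here $-\psi_x(\lambda)\le\log(1/\varepsilon)$, and this bound is approached for each $\lambda\in(0,1)$ as $M\to\infty$. Hence $r_m/r_1\to m$.

| $m$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Gaussian | 1.37 | 1.78 | 2.25 | 2.78 | 3.31 |
| Erasure, $M\to\infty$ | 2 | 4 | 9 | 25 | 100 |

*Table 2: The ratio $r_m/r_1$. It is unbounded already for signals with three values.*

## 6 Conclusions

Connectivity and rationality do not guarantee that a group of equally informed agents learns faster than one of them alone. On separated networks, every equilibrium has exactly the autarky speed. With stationary signals, the largest factor by which the network can change the equilibrium speed is $\Theta(n)$.

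Two questions remain. The first is whether a linear gap holds on an open set of signal distributions, with the relays' signals offsetting small differences between experts. The second is to determine the speed when a channel touches three or more experts.

## A Proofs

**Beliefs.** We use the product structure of action histories, as in [2, 8]. Let $o$ be a possible view of agent $k$ through period $t$. Let $E_k(o)$ be the event that her strategy, fed with $o$, returns her own entries of $o$. It depends only on her seed and her first $t$ signals.

Now force $k$ to play her entries of $o$ while all others follow their strategies. Let $q_x(o)$ be the $P_x$-probability that her neighbors then play their entries of $o$. This event depends only on the others' private information. By induction on time, the actual view is $o$ exactly when both events occur. Hence
$$P_x(\text{view}=o)=P_x(E_k(o))\,q_x(o),\tag{2}$$
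and on this view her posterior log-odds for $x$ in period $t+1$ are
$$\log\frac{\pi_x}{\pi_{\bar x}}+\log\frac{q_x(o)}{q_{\bar x}(o)}+W^{k,x}_{t+1}.\tag{3}$$

**Imitation.** An expert $i$ can guess from the sign of $W^{i,x}_t$, and an agent $k$ can copy a neighbor $k'$. So Lemma 1(b) gives
$$e^i_t\le Ke^{-r_1t},\qquad e^k_{t+1}\le K\,e^{k'}_t.\tag{4}$$

Inclusions between events below hold up to null sets.

### A.1 Proof of Theorem 1

The upper bound follows from (4) and connectivity. For the same reason, it suffices to prove the lower bound for one expert.

Put $f_t=(1+t)^{-3/2}e^{-r_1t}$ for $t\ge0$, and $f_t=1$ for $t<0$. Put $\kappa'=\kappa+|\log(\pi_+/\pi_-)|$. In this proof, constants depend only on the data fixed in the theorem. In particular, they do not depend on $L$, the network or the equilibrium. We need one estimate for random walks.

**Lemma 2.** Let $W=W^{i,x}$ for an expert $i$, let $\lambda\in(0,1)$ minimize $\psi_x$, and fix $t_0\ge0$. There are $c,C>0$ such that, for all $t\ge0$ and $y\ge0$:

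(a) $P_{\bar x}(W_v\ge0\text{ for all }v\le t)\ge c\,f_t$.

(b) $P_{\bar x}(W_v\ge-y\text{ for all }t_0<v\le t)\le C(1+y)e^{\lambda y}f_t$.

**Step 1: Scripts.** By (4), the mistake probabilities of an expert and her gates are bounded by a fixed geometric sequence. So there is a constant $t_0$ such that, with $P_x$-probability at least $1/2$, they all play $x$ in every period after $t_0$.

There are at most $|\mathcal A|^{(d+1)t_0}$ views through $t_0$. Hence, for each expert $i$ and state $x$, there is an infinite view $\sigma^{i,x}$ whose entries after $t_0$ all equal $x$ and which satisfies
$$P_x(\text{the view of }i\text{ is }\sigma^{i,x})\ge c_0:=\tfrac12|\mathcal A|^{-(d+1)t_0}.\tag{5}$$
We call $\sigma^{i,x}$ a *script*. Brandl [2] uses a similar eventually unanimous history for the whole group.

Let $E^{i,x}_t$ be the event $E_i(o)$, where $o$ consists of the first $t$ periods of the script. For $t\le0$ it is the sure event. We claim that, for all $t$,
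$$P_x(E^{i,x}_t)\ge c_0,\qquad P_{\bar x}(E^{i,x}_t)\ge c\,f_t.\tag{6}$$

By (2) and (5), both $P_x(E^{i,x}_t)$ and $q_x(o)$ are at least $c_0$. This proves the first bound.

For the second, put $w=\kappa'+\log(1/c_0)$. Since $q_{\bar x}(o)\le1$, formula (3) and Lemma 1(a) give
$$E^{i,x}_{t-1}\cap\{W^{i,x}_t>w\}\subseteq E^{i,x}_t\qquad(t>t_0).$$
Under $P_x$ the walk tends to $+\infty$. Choose constants $t_1\ge t_0$ and $w'$ with $P_x(w<W^{i,x}_{t_1}<w')\ge1-c_0/2$. A change of measure gives
$$P_{\bar x}\big(E^{i,x}_{t_1},\,W^{i,x}_{t_1}>w\big)\ge e^{-w'}c_0/2.$$
On this event, $E^{i,x}_t$ holds for $t\ge t_1$ if the walk does not fall below $W^{i,x}_{t_1}$ between $t_1$ and $t$. The later increments are independent of the event, so Lemma 2(a) proves (6) for $t\ge t_1$. Smaller $t$ follow because $E^{i,x}_t$ decreases in $t$.

**Step 2: Justified defections are rare.** Fix an expert $i$, a gate $a$ of $i$, and a state $x$. For $t>t_0$, let $D_t$ be the event that $i$ and $a$ take their actions in $\sigma^{i,x}$ in all periods before $t$, and $a$ does not play $x$ in period $t$. We claim that
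$$\sum_{t>t_0}\frac{P_{\bar x}(D_t)}{f_{t-1}}\le C.\tag{7}$$

Force $i$ to take her scripted actions forever, and let everyone else follow their strategies. In this forced play, let $\tilde o_v$ be her view through $v$, and let $\tau$ be the first period in which $a$ departs from the script. The ratio $q_x(\tilde o_v)/q_{\bar x}(\tilde o_v)$ is the likelihood ratio of $\tilde o_v$. It is thus a nonnegative $P_{\bar x}$-martingale that starts at 1. By the maximal inequality,
$$Y:=\sup_{v\ge0}\log\frac{q_x(\tilde o_v)}{q_{\bar x}(\tilde o_v)}\ge0\qquad\text{satisfies}\qquad P_{\bar x}(Y>y)\le e^{-y}.$$
Under $P_{\bar x}$, the pair $(\tau,Y)$ is independent of $\omega_i$.

On $D_t$, the actual and forced plays agree before period $t$, and $\tau=t$. Moreover, $i$ plays $x$ in each period $v$ with $t_0<v<t$. By Lemma 1(a), her log-odds for $x$ in those periods are at least $-\kappa$. Then (3) gives $W^{i,x}_v\ge-Y-\kappa'$. Conditioning on $(\tau,Y)$ and applying Lemma 2(b),
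$$P_{\bar x}(D_t)\le C f_{t-1}\,\mathbb E_{\bar x}\big[(1+Y)e^{\lambda Y};\,\tau=t\big].$$
The events $\{\tau=t\}$ are disjoint, and $\mathbb E_{\bar x}[(1+Y)e^{\lambda Y}]$ is bounded by a constant because $\lambda<1$. This proves (7).

The event $D_t$ belongs to $\mathcal F^a_t$, and $a$ does not play $x$ on it. Lemma 1(a) therefore also gives
$$P_x(D_t)\le e^{\kappa'}P_{\bar x}(D_t).\tag{8}$$

**Step 3: Gates stay loyal.** A *labeling* $z$ assigns a state $z_i$ to each expert. In the *scripted play* for $z$, each expert $i$ is forced to take her actions in $\sigma^{i,z_i}$, and the relays follow their strategies.

Let $S$ be a channel adjacent to experts $i$ and $j$. Let $\Gamma_t(S,z)$ be the event that, in the scripted play, every gate in $S$ follows her expert's script through period $t$. This event depends only on the private information in $S$ and on $(z_i,z_j)$.

Put $\gamma=(e^{-b}c_0)^2$ and $T=\lfloor L/2\rfloor$, and assume $T>t_0$. We claim that, if $L$ is a large enough constant,
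$$P_+(\Gamma_t(S,z))\ge\gamma/2\qquad\text{for all }t,S,z.\tag{9}$$

*The first $T$ periods.* Information travels one edge per period. So the actions through $T$ of the gates of $i$ in $S$ are a function of the actions of $i$ and the private information of the relays of $S$ within distance $T$ of $i$. This function is the same in actual and scripted play.

Let $F_i$ be the event that these gates follow the script through $T$ when $i$ does. By (5), $P_{z_i}(F_i)\ge c_0$, and so $P_+(F_i)\ge e^{-b}c_0$. Define $F_j$ likewise. Since $2T<\operatorname{dist}(i,j)$, the two events depend on disjoint sets of relays. Hence $P_+(\Gamma_T(S,z))\ge\gamma$.

*Later periods.* Let $t'>T$, and assume (9) for all earlier times, all channels and all labelings. Fix $S$ and $z$, and a gate $a\in S$ of one of its experts, say $i$. Write $x=z_i$. For $T<t\le t'$, define
$$B_t=\Gamma_{t-1}(S,z)\cap\{a\text{ does not play }x\text{ in period }t\text{ of the scripted play}\}.$$

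Let $z'$ give the label $z_j$ to $j$ and the label $x$ to every other expert. The scripted plays for $z$ and $z'$ agree on $S$. Consider
$$G_t=B_t\cap E^{j,z_j}_{t-L}\cap\bigcap_{\text{experts }k\ne j}E^{k,x}_t\cap\bigcap_{S'\ne S}\Gamma_{t-1}(S',z').$$
The events in this intersection concern disjoint sets of agents, and there are at most $md$ channels. By (6), the induction hypothesis and condition 3,
$$P_x(G_t)\ge c\,f_{t-L}\,P_+(B_t).\tag{10}$$

We next show that $G_t\subseteq D_t$. On $G_t$, all gates follow their scripts through $t-1$ in the scripted play for $z'$. Consequently, each action through period $t$ in that play is the one prescribed by the agent's strategy. The only possible exceptions are the actions of $j$ after period $t-L$.

By induction on $v$, the actual and scripted actions of any agent $k$ therefore agree in every period
$$v\le\min\{t,\;t-L+\operatorname{dist}(k,j)\}.$$
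Both $i$ and $a$ are at distance at least $L$ from $j$, so their actions agree through $t$. This proves $G_t\subseteq D_t$.

Combining this with (8) and (10) gives $P_+(B_t)\le C\,P_{\bar x}(D_t)/f_{t-L}$. For $t>T$,
$$f_{t-1}/f_{t-L}\le e^{-r_1\min\{t-1,\,L-1\}}\le e^{-r_1T}.$$
Hence (7) yields
$$\sum_{T<t\le t'}P_+(B_t)\le Ce^{-r_1T},$$
where $C$ does not depend on $t'$ or $L$.

If $\Gamma_T(S,z)$ holds and $\Gamma_{t'}(S,z)$ fails, then some such $B_t$ holds for one of the at most $2d$ gates in $S$. Choose $L$ so that $2dCe^{-r_1T}\le\gamma/2$. Then $P_+(\Gamma_{t'}(S,z))\ge\gamma/2$, which completes the induction.

**Step 4: One expert stays wrong.** Let $z$ give the label $-$ to one expert $i$ and the label $+$ to all others. On the event
$$\bigcap_{\text{experts }k}E^{k,z_k}_t\cap\bigcap_S\Gamma_t(S,z),$$
the actual and scripted plays agree through period $t$. In particular, $a^i_t=-$ when $t>t_0$. By independence, (6) and (9), this event has $P_+$-probability at least $c\,f_t\,c_0^{m-1}(\gamma/2)^{md}$. Thus $e^i_t\ge c'f_t$ for all $t>t_0$. ∎

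### A.2 Proof of Theorem 2

**The signals.** Put
$$\rho=10^{-n},\qquad 0<\varepsilon\le10^{-5}\rho,\qquad\xi=m\log(1/\varepsilon),\qquad M=\xi\log(2/\varepsilon).$$
Note that $M>\log(9/(\varepsilon\rho))$.

With probability $\varepsilon$, an expert receives a *weak* signal, distributed like a relay's. Otherwise she draws a strength $u\ge1$ with probability $2^{-u}$, and receives a sign that equals $\theta$ with probability $1/(1+e^{-Mu})$. She observes the type and strength of her signal. Weak signals have log-likelihood ratio $\pm\log9$, and the others have $\pm Mu$. Every signal favors the true state with probability at least $0.9$.

Let $X$ be the log-likelihood ratio for $x$ of an expert's signal. Since $1/\xi\le1/2$,
$$e^{\psi_x(1-1/\xi)}=\mathbb E_x\,e^{-X/\xi}\le\varepsilon+2e^{-M/\xi}=2\varepsilon.\tag{11}$$
The weak signals alone give $e^{\psi_x(\lambda)}\ge0.6\,\varepsilon$ for all $\lambda$. Therefore
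$$\log\frac1{2\varepsilon}\le r_1\le\log\frac1{0.6\,\varepsilon},\qquad r_m\ge\frac{\log(1/(2\varepsilon))}{1/\xi+1/m}.$$
So $r_m/r_1\ge(1-o(1))\,m$ as $\varepsilon\to0$.

We will show that each expert errs in period $t$ with probability at least $(\varepsilon\rho)^t$. By (4), every speed is then at most $\log(1/\varepsilon)+n\log10=(1+o(1))r_1$. Taking $\varepsilon$ small proves the theorem.

**Two preliminary facts.** The law of play is invariant under the reflections of the ring that preserve the set of experts. It is also invariant under exchanging $+$ and $-$ in the state, signals and actions.

Call expert $i$ *sure of $x$* in period $t$ if $W^{i,x}_t\ge\xi t$. By (11), she fails to be sure of $x$ with $P_x$-probability at most $(6\varepsilon)^t$. By myopia and Markov's inequality,
$$P_x(i\text{ is sure of }x\text{ and plays }\bar x)\le P_{\bar x}(i\text{ is sure of }x)\le\varepsilon^{mt}.$$
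The signals of distinct experts $i,j$ are independent, and $m(t-1)\ge2t-1$ for $t\ge2$. Hence
$$P_x\big(a^i_t=\bar x,\ a^j_{t-1}=\bar x\big)\le3(6\varepsilon)^{2t-1}.\tag{12}$$
For $t=1$, this holds with the condition on $j$ omitted.

The same bounds show that an expert errs in period $t$ with probability at most $(7\varepsilon)^t$. A relay errs with probability $0.1$ in period 1. She errs with probability at most $(7\varepsilon)^{t-1}$ in period $t\ge2$, since she could copy her expert.

So, in either state, an agent and her two neighbors never err with probability at least $1/2$. By (2), a view $o$ that contains only $x$ has $q_x(o)\ge1/2$. Since $\log9>\log2$, formula (3) yields:

**(U)** An agent whose view contains only $x$, and whose signals all favor $x$, plays $x$.

**The induction.** For an expert $i$, let $Z_t(i,x)$ be the event that in each of the first $t$ periods:

- $i$ receives a weak signal favoring $x$;
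- her two gates receive signals favoring $x$;
- all other agents receive signals favoring $\bar x$.

Then $P_{\bar x}(Z_t(i,x))\ge(\varepsilon\rho)^t$.

Let $i,a,a',j$ be four consecutive agents, in either direction, with $i$ and $j$ experts. We prove the following for all such choices and both states $x$.

**(I$_t$)** If $a$ plays $x$ and $a'$ plays $\bar x$ in all periods through $t$, then $i$ played $x$ in all periods before $t$.

**(II$_t$)** On $Z_t(i,x)$, in all periods through $t$, expert $i$ and her gates play $x$ and everyone else plays $\bar x$.

Statement (II$_t$) gives the required lower bound. Both statements are immediate for $t=1$, so assume them for some $t$.

Let $H$ be the event in the hypothesis of (I$_t$). Reflecting the ring between $a$ and $a'$ and exchanging the states gives
$$P_x(H)=P_{\bar x}(H).\tag{13}$$
Split $H$ into $V=H\cap\{a^i_t=x\}$ and $V'=H\cap\{a^i_t=\bar x\}$. By (I$_t$), each of these is the event that $a$ has one particular view through $t$. We claim that
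$$P_x(V')\le3(6\varepsilon)^{2t-1},\qquad P_x(V)\ge\varepsilon^{t-1}\rho^t,\qquad P_{\bar x}(V')\ge\varepsilon^{t-1}(\rho/2)^t.\tag{14}$$

For the first bound, apply (I$_t$) in the opposite direction. It shows that on $H$, expert $j$ played $\bar x$ in all periods before $t$. So (12) applies.

For the second, take $Z_t(j,\bar x)$ and drop the condition on the period-$t$ signal of $j$. Among the actions through $t$, that signal affects only $a^j_t$. By (II$_t$), the resulting event is contained in $V$.

For the third, take $Z_t(i,x)$, but let the period-$t$ signal of $i$ have strength $t$ and favor $\bar x$. This signal has $P_{\bar x}$-probability at least $2^{-t}/10$. By (II$_t$), $H$ still holds, and the view $o$ of $i$ through $t-1$ satisfies $q_{\bar x}(o)\ge(\varepsilon\rho)^{t-1}$. By (3), her log-odds for $x$ are at most
$$(t-1)\log\frac9{\varepsilon\rho}-Mt<0.$$
She therefore plays $\bar x$, which proves (14).

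Now let $U$ be $V$ or $V'$, and let $o$ be the corresponding view of $a$. By (2) and (3), her odds for $x$ in period $t+1$ are
$$\frac{P_x(U)}{P_{\bar x}(U)}\cdot\frac{P_{\bar x}(E_a(o))}{P_x(E_a(o))}\cdot e^{W^{a,x}_{t+1}}.$$
The middle factor lies in $[9^{-t},9^t]$, because $E_a(o)$ depends only on her seed and $t$ weak signals.

On $V'$, (14) bounds these odds by
$$9^{2t+1}\,\frac{3(6\varepsilon)^{2t-1}}{\varepsilon^{t-1}(\rho/2)^t}=4.5\,\Big(\frac{5832\,\varepsilon}{\rho}\Big)^t<1.$$
So $a$ plays $\bar x$ in period $t+1$, whatever her signals. This proves (I$_{t+1}$).

On $V$, suppose that all her signals favor $x$. By (14), $P_x(V')\le P_x(V)$. By (13), $P_{\bar x}(V)\le P_x(H)\le2P_x(V)$. Her odds are therefore at least $9/2$, and she plays $x$.

On $Z_{t+1}(i,x)$, four relays see disagreement: the two gates of $i$ and the two relays adjacent to them. Each is in the situation just analyzed, for $x$ or for $\bar x$, and keeps her action. Every other agent keeps her action by (U). This proves (II$_{t+1}$). ∎

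### A.3 Proof of Proposition 1

(i) Let $t>2p+1$. An agent's action in period $t$ is the one she took at her last turn $t'\in(t-p,t]$. Every expert has a turn in $(t'-p,t']$. The action is correct if no verdict used in this interval is the wrong state and at least one is the true state. Fix one turn per expert in the interval. By (1) and independence, the mistake probability is at most $(p+1)e^{-r_m(t-2p)}$.

(ii) Put $e_t=\max_ke^k_t$. For each action history $h$ through $t$, choose a state $x(h)$ that agent 1 did not play in period $t$. Define
$$w(h)=P(\theta=x(h),\,h),\qquad p_i(h)=P\big(\phi^i_t\ne x(h)\,\big|\,\theta=x(h),\,h\big).$$
Then $\sum_hw(h)\le e_t$.

The history is $h$ exactly on $\bigcap_kE_k(h)$, so the verdicts are independent given $\theta$ and $h$. By (1), $\sum_hw(h)\prod_ip_i(h)\le e^{-r_mt}$. Let $i(h)$ be an expert who minimizes $p_i(h)$. A minimum is at most the geometric mean, so Hölder's inequality gives
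$$\sum_hw(h)\,p_{i(h)}(h)\le e_t^{1-1/m}e^{-r_mt/m}.$$

In period $t+1$, expert $i(h)$ can guess $x(h)$ if that is her verdict $\phi_t^{i(h)}$, and the other state otherwise. In period $t+2$, everyone can copy her action. Two applications of Lemma 1(b) give
$$e_{t+2}\le K^2\big(e_t^{1-1/m}e^{-r_mt/m}+m\,e^{-r_mt}\big).$$
Thus $y_t=e_te^{r_mt}$ satisfies $y_{t+2}\le C(1+y_t^{1-1/m})$, and so it is bounded. ∎

### A.4 Proof of Lemma 1

On any event in $\mathcal F^k_t$, agent $k$ can deviate to playing $x$ from period $t$ onward. This deviation is not profitable, and losses are nonnegative. Hence
$$\mathbb E[\ell(a^k_t,\theta)\mid\mathcal F^k_t]\le\frac{\ell_{\max}}{1-\delta}\,P(\theta=\bar x\mid\mathcal F^k_t).$$
For $\delta=0$, this follows from myopia. If $a^k_t\ne x$, the left side is at least $\ell_{\min}P(\theta=x\mid\mathcal F^k_t)$. This proves (a).

For (b), let $\beta$ be the smaller of her two posterior probabilities. Every guess errs with conditional probability at least $\beta$. If $\beta<1/K$, then by (a) she errs with conditional probability exactly $\beta$. Otherwise she errs with conditional probability at most $1\le K\beta$. Integrating over $B$ proves (b). ∎

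### A.5 Proof of Lemma 2

Let $X=\log(d\mu_x/d\mu_{\bar x})$, and tilt each signal by $d\nu=e^{\lambda X+r_1}d\mu_{\bar x}$. Since $\lambda$ is an interior minimizer, $X$ has mean zero, positive variance and all moments under $\nu$. For any event $B$ determined by the first $t$ signals,
$$P_{\bar x}(B)=e^{-r_1t}\,\mathbb E_\nu[e^{-\lambda W_t};B].\tag{15}$$

(a) By the Berry–Esseen theorem, there is a constant $R$ with $\nu(0\le W_t\le R)\ge c/\sqrt t$ for large $t$. So $P_{\bar x}(W_t\ge0)\ge c'\,t^{-1/2}e^{-r_1t}$.

If $W_t\ge0$, rotate the increments cyclically so that they start just after a minimum of the partial sums. All partial sums then become nonnegative. There are $t$ rotations, each with the same law, so the probability in (a) is at least $P_{\bar x}(W_t\ge0)/t$. For the finitely many remaining $t$, that probability is positive.

(b) For bounded $t$ the claim holds by enlarging $C$, so assume $t\ge6(t_0+1)$. We use Kozlov's estimate [10]: a centered random walk with finite positive variance stays at or above $-y$ for $t$ steps with probability at most $C(1+y)/\sqrt t$, uniformly in $y\ge0$ and $t\ge1$.

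As in [1], split the increments into three consecutive blocks of nearly equal length. Consider the event in (b) together with $W_t+y\in[u,u+1)$, for an integer $u\ge0$. It imposes three conditions.

- In the first block, the walk stays at or above $-y$ after $t_0$. Conditioning on $W_{t_0}$ bounds the $\nu$-probability by $C(1+y)/\sqrt t$.
- In the last block, all backward sums $W_t-W_v$ are at most $u+1$. This has $\nu$-probability at most $C(2+u)/\sqrt t$.
- Given the outer blocks, the sum of the middle block lies in a fixed unit interval. By the Berry–Esseen theorem, this has $\nu$-probability at most $C/\sqrt t$.

The blocks are independent. By (15), the probability in (b) is therefore at most
$$C\,e^{-r_1t}\,t^{-3/2}(1+y)\sum_{u\ge0}(2+u)\,e^{\lambda(y-u)}\le C'(1+y)e^{\lambda y}f_t.\qquad∎$$
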